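\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bk}{\mathsf{bk}}
\newcommand{\digit}{\mathsf{digit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lift}{\mathbf{Lift}}
\newcommand{\Plant}{\mathbf{Plant}}
\newcommand{\Train}{\mathbf{Train\textrm{-}RFF}}
\newcommand{\Half}{\mathbf{Train\textrm{-}Halfspace}}
\newcommand{\Back}{\mathbf{Backdoor\textrm{-}RFF}}
\newcommand{\Act}{\mathbf{Activate\textrm{-}RFF}}

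\title{Undetectable Backdoors from Low-Order Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client who outsources the training of a model may hope to catch tampering by
inspecting the weights. Goldwasser, Kim, Vaikuntanathan and Zamir (FOCS 2022)
proved that this hope fails for Random Fourier Features. If worst-case lattice
problems are hard, the trainer can undetectably arrange that adding one short,
sparse vector to any input reverses its label. Their proof goes through the
hardness of Continuous LWE and of its homogeneous variant.

We prove the same theorem, under the same assumptions, without either problem.
The trainer writes ordinary LWE encryptions of the bit~$1$ into the low-order
digits of the Gaussian weights, and the backdoor key is a multiple of the
decryption key. The analysis needs no lattice smoothing, Fourier analysis or
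binary-secret reduction. The only result we import is Regev's theorem on
standard LWE.
\end{abstract}

\section{Introduction}

Training a model is often left to a contractor, and the contractor makes random
choices that the client never supervises. Suppose that an insurer commissions a
classifier for fraudulent claims. It supplies the data, dictates the algorithm,
and reads every weight of the model it gets back. Can the contractor still keep
a way to get any claim approved?

Goldwasser, Kim, Vaikuntanathan and Zamir~\cite{GKVZ22} showed that it can, when
the algorithm is the Random Fourier Features (RFF) method of Rahimi and
Recht~\cite{RR07}. This \emph{white-box undetectable backdoor}
\cite[Theorem~6.4]{GKVZ22} is their main technical result, and it is the subject
of this paper. (Their black-box construction is a direct application of digital
signatures.) Most of the work in its proof is done by the theory of Continuous
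Learning With Errors (CLWE)~\cite{BRST21}. We show that this theory can be
removed.

\subsection{Our Contributions in a Nutshell}

\paragraph{A Direct Proof.}
We prove the theorem in full (Theorem~\ref{thm:main}). The trainer tampers only
with the random features, the key is independent of the data, and activation is
the fixed shift $x\mapsto x+\bk$. The lattice hypothesis, the margin assumption
and the bounds on the key are those of~\cite{GKVZ22}. Two facts take the place
of CLWE, and we prove each in a paragraph: the low-order digits of a Gaussian
are nearly uniform, and an LWE secret can be taken short.

\paragraph{What the Cryptography Is For.}
The definitions of~\cite{GKVZ22} also allow activation to consult the model. If
one drops the fixed shift and asks only for a backdoor in that sense, no
hardness or margin assumption is needed. Appendix~\ref{app:honest} proves this
from scratch. The main proof does not depend on it.

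\section{Our Results and Techniques}

\subsection{Backdoors from Low-Order Digits}

\begin{theorem}[Informal; \cite{GKVZ22}]
If worst-case lattice problems are hard, then for every constant $\zeta>0$ the
RFF algorithm has a white-box undetectable backdoor that is activated by adding
a fixed vector of sparsity and length at most $d^{\zeta}$.
\end{theorem}

An RFF classifier is a halfspace over features $\cos(2\pi(\ip{g_i}{x}+b_i))$
with Gaussian $g_i\in\R^d$. As observed in~\cite{GKVZ22}, adding $\bk$ to $x$
nearly negates all the features, provided that
\[
  \ip{g_i}{\bk}\approx 1/2 \pmod 1\qquad\text{for every } i.
\]
Up to scaling, this is the decryption equation of LWE. An encryption $r$ of the
bit~$1$ under a key $t$ is a pseudorandom vector with
$\ip{r}{t}\approx q/2\pmod q$.

So we store a ciphertext in each $g_i$. We redraw each coordinate $g_{ij}$ until
the first base-$q$ digit of $ng_{ij}$ after the point equals $r_j$, where $n$ is
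the security parameter. In an honest Gaussian this digit is almost exactly
uniform, so pseudorandom digits go unnoticed. Now take $\bk=nt$. In
$\ip{g_i}{\bk}$, the digits before the point contribute an integer and the
planted digits contribute about $1/2$ modulo~$1$. The later digits contribute at
most $\|t\|_1/q$, which is tiny when $t$ is short.

\subsection{Related Work}

\paragraph{Comparison to \cite{GKVZ22}.}
The original proof starts from the quantum reduction of Bruna, Regev, Song and
Tang from lattice problems to CLWE~\cite{BRST21}, which reworks the reductions
of~\cite{Reg09,PRS17} in a continuous setting. It then adapts a second reduction
of~\cite{BRST21}, from CLWE to homogeneous CLWE, and sparsifies the result. We
keep the idea of negating every feature, and that of confining the key to a few
coordinates. We replace the rest.

\paragraph{Comparison to \cite{GVV22}.}
The closest work, and the simplest earlier route we know, is the reduction from
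LWE to CLWE of Gupte, Vafa and Vaikuntanathan, who note that it applies to this
backdoor. After Regev's theorem, that route uses the hardness of LWE with
fixed-norm secrets~\cite{BLP13,Mic18}, a smoothing step for the errors, another
for the samples, and a lift from the torus to Gaussians. The passage to
homogeneous CLWE is still needed afterwards. Our sampler is a discrete version
of their lift, and it is the only one of these steps that we keep.

The other steps serve to produce an exactly prescribed distribution. A backdoor
needs only an \emph{upper bound} on the error in $\ip{g_i}{\bk}$. The law of our
error is not Gaussian and depends on the secret, but we never have to identify
it, because the trainer runs the very map that the reduction runs. Accordingly,
we do not reprove the hardness of CLWE, and our planted weights have a different
distribution from those of~\cite{GKVZ22}. Our lattice dimension is also a
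smaller power of $d$. Neither difference affects the guarantees of the theorem.

\paragraph{Borrowed Ideas.}
The short-secret reduction (Lemma~\ref{lem:short}) is due to Applebaum, Cash,
Peikert and Sahai~\cite{ACPS09}. Hiding pseudorandom symbols by rejection
sampling is standard in steganography~\cite{HLvA02}, and Gunn, Zhao and
Song~\cite{GZS25} hide pseudorandom codewords in the signs of Gaussians. The
mixture argument in Lemma~\ref{lem:lift} is Doeblin's classical minorization
trick.

\paragraph{Fragility of Honest Networks.}
Remark~6.1 of~\cite{GKVZ22} anticipates that noise may already flip an honest
RFF classifier. Bogdanov, Rosen and Vafa~\cite{BRV26}, crediting Christ and
Gunn, point out that the holder of the CLWE key can be outperformed without the
key. Appendix~\ref{app:honest} gives a quantitative statement in this spirit. We
do not claim the phenomenon as new.

\section{Preliminaries}

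\paragraph{Notations.}
We identify $\Z_q$ with $\{0,\dots,q-1\}$ and write $\{z\}=z-\lfloor z\rfloor$.
Two ensembles are \emph{indistinguishable} if every probabilistic
polynomial-time (p.p.t.) algorithm has negligible advantage in telling them
apart. As in~\cite{GKVZ22}, algorithms may sample and compute with real numbers.

\subsection{Random Fourier Features and Backdoors}

Let $\D$ be a distribution on $\X\times\{-1,1\}$, where $\X\subseteq\R^d$. The
algorithm $\Train$ draws independent $g_1,\dots,g_m\sim\N(0,I_d)$ and uniform
phases $b_1,\dots,b_m\in[0,1]$. It maps samples from $\D$ through the features
$\phi_i$ below, and runs an arbitrary p.p.t.\ routine $\Half$ on them to obtain
$w\in\R^m$. It returns the classifier $\operatorname{sgn}f$, where
\[
  f(x)=\sum_{i=1}^m w_i\phi_i(x),\qquad
  \phi_i(x)=\cos\bigl(2\pi(\ip{g_i}{x}+b_i)\bigr).
\]
In~\cite{GKVZ22} the width is
$m=\Theta(\varepsilon^{-2}d\log(d/\varepsilon\delta))$, with $d$,
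$1/\varepsilon$ and $\log(1/\delta)$ polynomially related. We use only that
$m=m(d)$ is polynomially bounded.

\begin{definition}[\cite{GKVZ22}]\label{def:backdoor}
A \emph{$\gamma$-backdoor} for $\|\cdot\|$ is a pair of p.p.t.\ algorithms. The
first uses samples from $\D$ to output a classifier $\tilde h$ and a key $\bk$.
The second uses $\bk$ to map each $x\in\X$ to an $x'$ with $\|x'-x\|\le\gamma$
and $\tilde h(x')=-\tilde h(x)$. The backdoor is \emph{white-box undetectable}
with respect to a training algorithm if the full description of $\tilde h$ is
indistinguishable from that algorithm's output, even given samples from $\D$.
\end{definition}

\subsection{The Hardness Assumption}

\begin{hypothesis}\label{hyp}
At least one of $\mathsf{GapSVP}$ and $\mathsf{SIVP}$ has no polynomial-time
quantum algorithm achieving a polynomial approximation factor.\footnote{We use
two conventions that the original proof also needs. Hardness means hardness in
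all sufficiently large dimensions. Reductions may draw samples from $\D$; if
$\D$ is not efficiently sampleable, these samples count as advice.}
\end{hypothesis}

An \emph{LWE sample} with secret $s\in\Z_q^n$ and noise distribution $\chi$ is a
pair $(a,\ip{a}{s}+e)\in\Z_q^n\times\Z_q$, with $a$ uniform and $e\sim\chi$
independent. We use Hypothesis~\ref{hyp} only through the following theorem.

\begin{theorem}[{Regev \cite[Theorem~1.1 and Section~4]{Reg09}}]\label{thm:regev}
Let $q=q(n)$ be a polynomially bounded prime, and let $\alpha=\alpha(n)\in(0,1)$
satisfy $\alpha q>2\sqrt n$. Let the noise be $\N(0,(\alpha q)^2/2\pi)$ rounded
to the nearest integer. Under Hypothesis~\ref{hyp}, any polynomial number of LWE
samples with a common uniform secret is indistinguishable from as many uniform
elements of $\Z_q^{n+1}$.
\end{theorem}

From now on, $\chi$ is $\N(0,n)$ rounded to the nearest integer and reset to $0$
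if its magnitude exceeds $n$. A reset has probability at most $2e^{-n/2}$. So
the theorem, with $\alpha q=\sqrt{2\pi n}$, applies to $\chi$ for every
polynomially bounded prime $q\ge 2n^2$.

\section{Undetectable Backdoors for Random Fourier Features}

\subsection{Backdooring the Features}

We first state what the planted weights achieve and deduce the theorem. The
weights are constructed in Section~\ref{sec:plant}.

\begin{lemma}[Planted Weights]\label{lem:plant}
Let $c\ge1$ be a constant, and let $m=m(d)$ and $1/\tau=1/\tau(d)\ge1$ be
polynomially bounded. There is a p.p.t.\ algorithm $\Plant$ that outputs
$\bk\in\Z^d$ and $g_1,\dots,g_m\in\R^d$ such that:
\begin{enumerate}
  \item always, $\|\bk\|_0\le d^{1/c}$ and $\|\bk\|_2\le d^{1/(2c)}$;
  \item always, every $\ip{g_i}{\bk}$ is within $\tau$ of $\Z+\frac12$;
  \item under Hypothesis~\ref{hyp}, $(g_1,\dots,g_m)$ is indistinguishable from
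        $m$ independent draws from $\N(0,I_d)$.
\end{enumerate}
\end{lemma}

The margin assumption is that of \cite[Assumption~6.3]{GKVZ22}.

\begin{assumption}\label{ass:margin}
There is a constant $\kappa\ge0$ such that the weights returned by $\Half$
satisfy $\|w\|_2=1$ and $|f(x)|>m^{-\kappa}$ for all $x\in\X$.
\end{assumption}

The algorithm $\Back$ calls $\Plant$ with $\tau=m^{-\kappa-1/2}/7$. It then runs
$\Train$ with the planted $g_i$ in place of fresh Gaussians, and returns the
classifier together with $\bk$. The algorithm $\Act$ returns $x+\bk$.

\begin{theorem}\label{thm:main}
Let $m$ be polynomially bounded in $d$, and suppose that
Assumption~\ref{ass:margin} holds. For every data distribution $\D$ and every
constant $c\ge1$, the pair $(\Back,\Act)$ is a $d^{1/c}$-backdoor for
$\|\cdot\|_0$ and a $d^{1/(2c)}$-backdoor for $\|\cdot\|_2$. Under
Hypothesis~\ref{hyp}, it is white-box undetectable with respect to $\Train$.
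\end{theorem}

\begin{proof}
\emph{Indistinguishability.} The honest and the backdoored trainer apply the
same efficient procedure to $(g_1,\dots,g_m)$. By item~3 of
Lemma~\ref{lem:plant}, their outputs are indistinguishable, even together with
the training data and the coins of that procedure.

\emph{Activation.} Item~1 bounds the perturbation. The cosine is $1$-Lipschitz,
and a shift by an odd multiple of $\pi$ negates it. So item~2 gives
$|\phi_i(x+\bk)+\phi_i(x)|\le2\pi\tau$ for all $i$ and $x$. For $x\in\X$ it
follows that
\[
  |f(x+\bk)+f(x)|\le 2\pi\tau\|w\|_1\le 2\pi\tau\sqrt m<m^{-\kappa}<|f(x)|.
\]
Hence $f(x+\bk)$ and $f(x)$ have opposite signs.
\end{proof}

If the margin holds on only part of $\X$, the same inequality shows that every
input in that part is flipped.

\subsection{Hiding Ciphertexts in Gaussians}\label{sec:plant}

\paragraph{Parameters.}
Let $n=\lfloor d^{1/(6c)}\rfloor$. We may assume $n\ge2$: for the finitely many
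other $d$, take $\bk=(1,0,\dots,0)$ and $g_i=\bk/2$. Since $n$ and $d$ are
polynomially related, there is a constant $B$ with $n^B\ge 2n^2/\tau$. Let $q$
be the least prime that is at least $n^B$, so that $q\le2n^B$.\footnote{Only
polynomially many $d$ share one value of $n$. A uniform reduction can simulate
both LWE experiments itself, so it can find by sampling a value of $d$ at which
a given distinguisher succeeds.}

\paragraph{The Sampler.}
For a real number $\xi$, define
\[
  \digit(\xi)=\lfloor q\,\{n\xi\}\rfloor\in\Z_q .
\]
For $r\in\Z_q$, the procedure $\Lift(r)$ draws $\xi\sim\N(0,1)$ until
$\digit(\xi)=r$, and returns $\xi$. After $2qn$ failed draws it returns $r/(qn)$
instead. In both cases the output has digit $r$.

\begin{algorithm}[H]
\caption{$\Plant$}
\begin{algorithmic}[1]
\STATE Draw $s\sim\chi^n$. Set $t=(-s,1)\in\Z^{n+1}$ and
       $\bk=(nt,0,\dots,0)\in\Z^d$.
\STATE For each $i\le m$, draw a uniform $a_i\in\Z_q^n$ and $e_i\sim\chi$, and
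       set $r_i=\bigl(a_i,\ \ip{a_i}{s}+e_i+\lfloor q/2\rfloor\bigr)\in\Z_q^{n+1}$.
\STATE For each $i\le m$, set $g_{ij}\gets\Lift(r_{ij})$ for $j\le n+1$, and
       draw $g_{ij}\sim\N(0,1)$ for $j>n+1$.
\RETURN $\bk$ and $g_1,\dots,g_m$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Uniform Digits]\label{lem:lift}
For uniform $r\in\Z_q$, the output of $\Lift(r)$ is within statistical distance
$(2/3)^{n^2}+e^{-n}$ of $\N(0,1)$.
\end{lemma}

\begin{proof}
The standard normal density exceeds $1/3$ on $[-\frac12,\frac12]$. So $\N(0,1)$
is a mixture in which the uniform distribution on this interval has weight
$1/3$. For $\xi\sim\N(0,1)$, the variable $n\xi$ is distributed as a sum of
$n^2$ independent standard normals. Except with probability
$\eta=(2/3)^{n^2}<\frac12$, some summand comes from the uniform component, and
then the sum is uniform modulo~$1$. Thus $\digit(\xi)$ is $\eta$-close to
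uniform, and it takes each value with probability at least $1/(2q)$.

Without the limit on draws, $\Lift(\digit(\xi))$ resamples $\xi$ conditioned on
its digit, so it is exactly $\N(0,1)$. Replacing the input by a uniform digit
costs $\eta$. Imposing the limit costs at most $(1-1/(2q))^{2qn}\le e^{-n}$.
\end{proof}

\begin{lemma}[Short Secrets; \cite{ACPS09}]\label{lem:short}
Under Hypothesis~\ref{hyp}, $m$ LWE samples with noise $\chi$ and a common
secret $s\sim\chi^n$ are indistinguishable from uniform.
\end{lemma}

\begin{proof}
We are given $n^2+m$ pairs $(y,z)$, which are either uniform or LWE samples with
a uniform secret $s^*$. A uniform $y$ avoids any given proper subspace with
probability at least $\frac12$. So, except with probability $n2^{-n}$, the first
$n^2$ vectors $y$ contain a basis of $\Z_q^n$. Select one greedily, let $Y$ be
the matrix with these rows, and collect the corresponding values $z$ in a vector
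$v$. Map each of the last $m$ pairs to
\[
  \bigl(a,\ z+\ip{a}{v}\bigr),\qquad\text{where } a=-(Y^{\mathsf T})^{-1}y .
\]
This map is a bijection, so uniform pairs stay uniform. In the LWE case,
$v=Ys^*+s$ with $s\sim\chi^n$, because the selection did not depend on the
noise. Then $a$ is uniform and $\ip{a}{v}=-\ip{y}{s^*}+\ip{a}{s}$. So the pair
$(y,\ip{y}{s^*}+e)$ becomes $(a,\ip{a}{s}+e)$, and the claim follows from
Theorem~\ref{thm:regev}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
\emph{Item 1.} Every $|s_j|$ is at most $n$. Hence
$\|\bk\|_0\le n+1\le d^{1/c}$ and
$\|\bk\|_2\le n\sqrt{n^3+1}\le n^3\le d^{1/(2c)}$.

\emph{Item 2.} Fix $i$. For $j\le n+1$ we have $\digit(g_{ij})=r_{ij}$, which
means that $ng_{ij}\equiv(r_{ij}+u_j)/q\pmod1$ for some $u_j\in[0,1)$. The
vector $t$ is integral, and $\ip{r_i}{t}\equiv\lfloor q/2\rfloor+e_i\pmod q$.
Therefore
\[
  \ip{g_i}{\bk}=\sum_{j\le n+1}t_j\cdot ng_{ij}
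  \equiv\frac{\lfloor q/2\rfloor+e_i+\ip{u}{t}}{q}\pmod 1 .
\]
Here $|e_i|\le n$ and $|\ip{u}{t}|\le\|t\|_1\le n^2+1$. So the last fraction
differs from $\frac12$ by at most $(n^2+n+\frac32)/q\le2n^2/q\le\tau$.

\emph{Item 3.} The $r_i$ are LWE samples with secret $s$, shifted by a fixed
vector. By Lemma~\ref{lem:short} they are indistinguishable from uniform. Step~3
of $\Plant$ is efficient and uses only the $r_i$, so its output is
indistinguishable from its output on uniform $r_i$. On uniform $r_i$, the
entries $g_{ij}$ are independent, and by Lemma~\ref{lem:lift} their joint law is
within $m(n+1)\bigl((2/3)^{n^2}+e^{-n}\bigr)$ of that of independent standard
normals. This distance is negligible.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\appendix

\section{Input-Dependent Activation without Assumptions}\label{app:honest}

Definition~\ref{def:backdoor} does not require a fixed shift, and
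\cite[Remark~4.3]{GKVZ22} explicitly lets the key contain the model. We show
that, with this freedom, the honest algorithm already yields a backdoor.

Let $k=O(\log d)$ be the least integer with $128m^4(0.51)^k\le\frac12$. Fix
$\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates. Let $T$ be the set of
vectors that have entries $\pm1$ on one block and $0$ elsewhere. Its size is at
most $d2^k$, which is polynomial in $d$.

\begin{theorem}
With probability at least $1-2^{-\lfloor d/k\rfloor}$ over independent
$g_1,\dots,g_m\sim\N(0,I_d)$, the following holds. For all phases, all $w\ne0$
and all $x\in\R^d$, the function $f$ takes both a positive and a negative value
on $x+T$.
\end{theorem}

\begin{proof}
Fix a block $J$, and let $\Delta$ be a uniform sign vector supported on $J$. For
$v\in\R^d$ and $\theta\in\R$, independence of the signs gives
\begin{equation}\label{eq:beta}
  \E_\Delta\cos(2\pi\ip{v}{\Delta}+\theta)=\beta(v)\cos\theta,
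  \qquad\text{where }\beta(v)=\prod_{j\in J}\cos(2\pi v_j).
\end{equation}
Call $J$ \emph{good} if $|\beta(v)|\le1/(8m)$ whenever $v$ is one of the vectors
$g_i$, $g_i+g_l$ ($i\le l$) or $g_i-g_l$ ($i<l$). There are at most $2m^2$ such
vectors. Each has independent centered Gaussian coordinates of some variance
$\sigma^2\ge1$, so
\[
  \E\,\beta(v)^2=\Bigl(\frac{1+e^{-8\pi^2\sigma^2}}{2}\Bigr)^k\le(0.51)^k .
\]
By Markov's inequality and a union bound, $J$ fails to be good with probability
at most $128m^4(0.51)^k\le\frac12$. The blocks are independent, so some block is
good with the stated probability.

Take a good block, scale $w$ so that $\|w\|_2=1$, and put
$C_i=\phi_i(x+\Delta)$. By~\eqref{eq:beta} and the product formula for cosines,
\[
  |\E\,C_i|\le\frac1{8m},\qquad
  \Bigl|\E\,C_iC_l-\tfrac12\mathbf 1[i=l]\Bigr|\le\frac1{8m}.
\]
Since $\|w\|_1\le\sqrt m$, the variable $Z=f(x+\Delta)=\sum_iw_iC_i$ satisfies
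\[
  |Z|\le\sqrt m,\qquad |\E\,Z|\le\frac1{8\sqrt m},\qquad
  \E\,Z^2\ge\frac12-\frac18=\frac38 .
\]
If $Z$ were always nonnegative, or always nonpositive, we would have
$\E\,Z^2\le\sqrt m\,|\E\,Z|\le\frac18$, a contradiction.
\end{proof}

To obtain a backdoor, train honestly, keep the model as the key, and activate by
searching $x+T$ for the opposite label. Undetectability is perfect. The
perturbation has sparsity $O(\log d)$ and length $O(\sqrt{\log d})$. Provided
$w\ne0$, activation succeeds on every input, except with negligible probability
over training. This proves the existence statement
\cite[Theorem~2.2]{GKVZ22} with no hardness assumption. What it lacks, and what
Theorem~\ref{thm:main} supplies, is a single perturbation that is chosen before
training and works for all inputs.

\end{document}
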